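# Learning Time and the Dimension of Risk Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preference over lotteries is learnable in $k$ periods if some learning rule, after $k$ observations, yields an expected payoff distribution that is never worse than the initial one and is sometimes better. We study continuous preferences on a finite set of payoffs that are strictly increasing in first order stochastic dominance. We show that a preference learnable in $k$ periods is, locally and outside a proper algebraic set, a function of at most $k$ polynomial statistics of the lottery. The bound is sharp. It does not depend on the number of actions, the number of payoffs or the learner's memory. Conversely, a preference that depends on $s$ statistics of total degree $d$ is learnable in $4d$ periods with $s+1$ actions. One period gives exactly expected utility. Two periods give quadratic utility and an explicit family of two-moment preferences. With at least $k+2$ payoffs, rank dependent utility with a continuously differentiable weighting function is learnable in $k$ periods if and only if that function is a polynomial of degree at most $k$.

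## 1 Introduction

Theories of choice under risk describe an individual who knows the distributions she is choosing among. An individual who does not know them must rely on experience, and experience can mislead her. For which risk preferences can she be sure that, ex ante, learning will not make her worse off?

Oyarzun and Sarin (2005) supply a criterion with which to ask this. A learner's mixed action, together with the payoff distributions of the actions, defines a compound lottery. They compare today's compound lottery with the one generated by tomorrow's expected behavior. Their comparison uses second order stochastic dominance and a horizon of one period. The theory they obtain closely parallels expected utility theory, with a transformation of the realized payoff in the role of the Bernoulli utility.

We keep the comparison of compound lotteries, but allow a general preference and any finite horizon. The learning rule may use the whole history, experiment in any way, and be designed for the preference at hand. We call the preference *learnable in $k$ periods* if some rule leaves the individual weakly better off after $k$ observations in every environment, and strictly better off in at least one. Payoffs lie in a finite set, which may be arbitrarily large. We assume that preferences are continuous and strictly increasing in first order stochastic dominance. We do not assume that they are differentiable.

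Our main result, Proposition 1, is that the horizon bounds the number of features of a lottery that the individual can care about. A preference that is learnable in $k$ periods depends on at most $k$ statistics, and the $i$th of them is the expected value of a function of $i$ independent payoffs. The dependence is local, and holds at all full support lotteries outside a proper algebraic set. Neither more actions nor more memory relaxes the bound.

Proposition 2 is a converse. A preference that depends, in however irregular a way, on $s$ statistics of total degree $d$ is learnable in $4d$ periods when there are at least $s+1$ actions. Let $k^*$ be the shortest horizon at which a preference is learnable, and $d^*$ the least total degree of statistics on which it depends. The two results give

$$\frac{k^*}{4}\le d^*\le \frac{k^*(k^*+1)}{2},$$

whatever the number of payoffs.

For the two shortest horizons we obtain complete lists. The preferences learnable in one period are the expected utility preferences. Thus the connection between learning and expected utility is forced by the one-period horizon. A second period adds the quadratic utility of Chew, Epstein and Segal (1991) and a family of two-moment preferences that includes the weighted utility of Chew (1983).

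The method also gives the learning times of familiar models. With enough payoffs, a weighted average of $k$ distinct exponential certainty equivalents needs exactly $k$ periods. Rank dependent utility with a continuously differentiable weighting function needs that function to be a polynomial, and its degree is then the learning time. For disappointment aversion the time grows at least linearly with the number of payoffs. If payoffs may lie anywhere in an interval, neither disappointment aversion nor the standard weighting functions of prospect theory can be learned at any finite horizon.

Several lines of work are related. The requirement of improvement in every environment goes back to Lakshmivarahan and Thathachar (1973). Börgers, Morales and Sarin (2004) study it for expected payoffs and one period. Oyarzun and Sarin (2013) give conditions under which learning converges to the choices of a risk averse expected utility maximizer, and Beggs (2022) derives recursive preferences from learning with reference points. Wakker (1988) shows that departures from expected utility can make information unwelcome. His agent knows the probabilities and reoptimizes, whereas ours can commit to a rule but has no prior.

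In machine learning, Cassel, Mannor and Zeevi (2018) and Carrasco and Cholaquidis (2026) design bandit algorithms for nonlinear objectives. Davis and Recht (2025) and Parmas et al. (2026) relate finite-sample updates to the gradients of particular objectives. These papers analyze given procedures, while our necessary conditions apply to all procedures. The fact that only polynomials can be estimated without bias is classical (Halmos (1946)). It does not settle our question, because a rule can improve a preference without estimating its utility or its gradient.

The closest mathematical result is due to Araujo and Druel (2019, Corollary 1.6). It implies that a codimension one foliation of degree $k-1$ on projective space comes from a variety of dimension at most $k$. This gives our count, with rational statistics, when the preference is already known to have a polynomial local utility of degree $k-1$. Our preferences need not be smooth or algebraic, and we do not use that result. Restricting a foliation to lines, as we do, is a familiar device in that literature (see Loray, Pereira and Touzet (2020)).

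Section 2 sets out the model. Section 3 proves the main result. Section 4 constructs learning rules and states the classification for one and two periods, which is proved in the Appendix. Section 5 treats particular preferences, and Section 6 concludes.

## 2 Framework

The set of actions is $A=\{0,1,\dots,r\}$, with $r\ge1$. The set of payoffs is $X=\{x_0<\dots<x_n\}$, with $n\ge1$. Let $\Delta(X)$ be the set of lotteries, $O$ the set of lotteries with full support, and $\delta_x$ the lottery that pays $x$ for sure. Let $E$ be the space of signed measures on $X$ with total mass zero. A *covector* is a linear functional on $E$, that is, a Bernoulli utility up to an additive constant.

An environment is a vector $F=(F_a)_{a\in A}$ of lotteries, fixed over time and unknown to the individual. In each period she chooses an action $a$ and observes an independent draw from $F_a$. A *learning rule* assigns a mixed action to every finite history of actions and payoffs. Her initial mixed action $\sigma$ has full support.

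Fix a horizon $k\ge1$. Let $\sigma_a+f(a)$ be the ex ante probability that she chooses $a$ after $k$ observations. Put

$$H=\sum_a\sigma_aF_a,\qquad M=\sum_a f(a)F_a .$$

She faces the lottery $H$ at the outset and the lottery $H+M$ after learning.

Throughout, a *preference* $\succsim$ is a complete, transitive and continuous relation on $\Delta(X)$ that is strictly increasing in first order stochastic dominance. We let $V$ denote a continuous function that represents it.

**Definition 1** *A learning rule is* harmless *at horizon $k$ if $H+M\succsim H$ in every environment. It is* active *if $f\ne0$ in some environment. A preference is* learnable in $k$ periods *if, for some $A$ and $\sigma$, there is a rule that is harmless at horizon $k$ and gives $H+M\succ H$ in some environment.*

A *statistic* is a polynomial function on $\Delta(X)$. The statistics of degree at most $d$ are the expected values of functions of $d$ independent draws. Expected utilities have degree one, and the variance and the Gini mean difference have degree two.

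Statistics $Q_1,\dots,Q_s$ are *independent* if their differentials are linearly independent at some lottery in $O$. Such a lottery is called *regular*. If there is one, then all lotteries in $O$ outside a proper algebraic set are regular.

**Definition 2** *A preference* depends only on *the independent statistics $Q_1,\dots,Q_s$ if every regular lottery has a neighborhood on which $V$ is a function of $(Q_1,\dots,Q_s)$.*

Two facts about learning rules will be used repeatedly. First, the probability of a history $(a_1,y_1,\dots,a_k,y_k)$ is $\prod_tF_{a_t}(y_t)$ times a factor that does not depend on $F$. Hence $f$ is a polynomial in $F$ of degree at most $k$.

Second, let $g$ be any vector of polynomials in $F$ of degree at most $k$ with $\sum_ag(a)=0$. Then $\varepsilon g$ is the expected movement $f$ of some rule for all small $\varepsilon>0$. To see this, let the individual play $\sigma$ for $k$ periods. She can estimate a monomial $\prod_{t\le l}F_{a_t}(y_t)$ without bias by the indicator that her history begins with $(a_1,y_1,\dots,a_l,y_l)$, divided by $\prod_{t\le l}\sigma_{a_t}$. This gives a bounded unbiased estimate $\hat g$ of $g$ whose coordinates sum to zero. She then plays $\sigma+\varepsilon\hat g$.

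## 3 Learnable Preferences

The following is our main result.

**Proposition 1** *Suppose that, for some set of actions, an active learning rule is harmless at horizon $k$. Then the preference depends only on independent statistics $Q_1,\dots,Q_s$, where $s\le k$ and $\deg Q_i\le i$ for each $i$.*

Fix such a rule. Put $D_i=F_i-F_0$ and $D=(D_1,\dots,D_r)$. The pair $(H,D)$ is a system of affine coordinates for the environment, and

$$M(H,D)=\sum_{i=1}^r f(i)D_i .$$

Expand $(f(1),\dots,f(r))$ into parts that are homogeneous in $D$. Let $p(H,D)=(p_1,\dots,p_r)$ be the nonzero part of lowest degree, and let $j$ be that degree. Then $p$ has degree at most $k-j$ in $H$.

The proof uses three lemmas. The first replaces differentiability of $V$. The second shows that $p$ vanishes whenever the individual is indifferent, to first order, among all the actions. The third counts the zeros this forces along a line of lotteries.

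Call a covector $\eta$ a *gradient* at $H\in O$ if $\eta=d\varphi(H)$ for some $C^1$ function $\varphi$ such that $V-\varphi$ has a local minimum at $H$. This is the test function device of Crandall and Lions (1983). If $V$ is $C^1$ near $H$, then $dV(H)$ is a gradient. Call a smooth vector field on an open subset of $O$ *neutral* if $V$ is constant along its integral curves. The next lemma is standard in nonsmooth analysis, and we include its short proof.

**Lemma 1** *A smooth vector field is neutral if and only if every gradient, at every point of its domain, annihilates it. The Lie bracket of two neutral fields is neutral. Nonzero gradients exist at a dense set of lotteries.*

**Proof.** Let $\xi$ be neutral and let $V-\varphi$ have a local minimum at $H$. Along the integral curve through $H$, the function $\varphi$ has a local maximum at $H$. Hence $d\varphi(\xi)=0$ there.

Suppose $\xi$ is not neutral. Then there are local coordinates $(t,z)$, with $\xi=\pm\partial/\partial t$, and numbers $t_1<t_2$ with $V(t_1,0)>V(t_2,0)$. Take $t_3$ slightly above $t_2$. Choose a smooth $\psi$ with $\psi'>0$, nearly flat on $[t_1,t_2]$ and steep afterwards, so that $V(t,0)+\psi(t)$ is smaller at $t_2$ than at $t_1$ and $t_3$. For large $C$, the function

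$$V(t,z)+\psi(t)+C|z|^2$$

attains its minimum over a small cylinder around $[t_1,t_3]\times\{0\}$ at an interior point. This gives a gradient whose value on $\partial/\partial t$ is $-\psi'\ne0$.

Let $\xi$ and $\zeta$ be neutral. The flow of $\xi$ preserves $V$, so the pullback of $\zeta$ by this flow is neutral and is annihilated by every gradient. Differentiating at time zero shows that every gradient annihilates $[\xi,\zeta]$.

Finally, if all gradients vanished on an open set, $V$ would be locally constant there. This contradicts strict monotonicity. ■

Let $Z(H)$ be the set of covectors $\eta$ such that

$$p\bigl(H,\ \eta(B)D_1-\eta(D_1)B,\ \dots,\ \eta(B)D_r-\eta(D_r)B\bigr)=0\tag{1}$$

for all $B,D_1,\dots,D_r\in E$. For $\eta\neq0$ this says that $p(H,D)=0$ whenever all the $D_i$ lie in the kernel of $\eta$.

Condition (1) is a system of polynomial equations in $(H,\eta)$. We also apply it to complex covectors, for which it has the same meaning on the complexification of $E$. A *section* is a continuous field of real or complex covectors $\eta(H)\in Z(H)$ on an open subset of $O$.

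**Lemma 2** *Every gradient at $H$ belongs to $Z(H)$, and $j\ge1$.*

**Proof.** Let $\eta=d\varphi(H)$ be a gradient, and fix $D$. By the implicit function theorem, for small $\varepsilon>0$ there are lotteries $G_\varepsilon\to H$ with

$$G_\varepsilon+M(G_\varepsilon,\varepsilon D)=H .$$

Since $H\in O$, the pair $(G_\varepsilon,\varepsilon D)$ is an environment. The rule is harmless, so $V(G_\varepsilon)\le V(H)$. As $V-\varphi$ has a local minimum at $H$, it follows that $\varphi(G_\varepsilon)\le\varphi(H)$. Moreover,

$$H-G_\varepsilon=\varepsilon^{j+1}\sum_ip_i(H,D)D_i+o(\varepsilon^{j+1}).$$

Therefore

$$\sum_i p_i(H,D)\,\eta(D_i)\ge0\qquad\text{for all }D.\tag{2}$$

Suppose that $\eta\ne0$ and that $\eta(D_i)=0$ for all $i$. Choose $B$ with $\eta(B)=1$, and replace one $D_i$ by $D_i+tB$. Then (2) says that $t\,p_i\ge0$ for both signs of $t$. Letting $t\to0$ gives $p_i(H,D)=0$. So nonzero gradients belong to $Z(H)$.

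In particular $p(H,0)=0$ on a dense set, by Lemma 1. Hence $j\ge1$, and the zero covector belongs to $Z(H)$ as well. ■

**Lemma 3** *Let $H_0,\dots,H_k$ be collinear points of $O$, not necessarily distinct, and let $\eta_l$ be a section defined near $H_l$. Then $\eta_0(H_0),\dots,\eta_k(H_k)$ are linearly dependent.*

**Proof.** Suppose they are independent. Independence survives small perturbations. We may therefore assume that the points are distinct and that $p$ does not vanish identically on their line.

Use the covectors $\theta_l=\eta_l(H_l)$ as the first $k+1$ coordinates on the complexification of $E$, and write $p$ as a polynomial in the coordinates of $D_1,\dots,D_r$. Call the variables $\theta_l(D_1),\dots,\theta_l(D_r)$ *group $l$*. By (1), $p(H_l,\cdot)$ vanishes when all variables in group $l$ are zero. So a monomial that contains no variable from group $l$ has coefficient zero at $H_l$.

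Each monomial has degree $j$, and so misses at least $k+1-j$ groups. Its coefficient therefore vanishes at $k+1-j$ points of the line. That coefficient has degree at most $k-j$ in $H$, so it vanishes on the whole line. This holds for every monomial, which is a contradiction. ■

Lemma 3 says that at most $k$ independent marginal utilities appear along any line. It remains to turn this into statistics that serve for all lines. They will be Taylor coefficients at a well chosen lottery.

**Proof of Proposition 1.** A *Nash function* is a function that is analytic and semialgebraic. We use three standard facts (see Bochnak, Coste and Roy (1998)). Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function is Nash outside a proper algebraic set. A Nash function on a connected open set is algebraic.

*Step 1: An integrable field of subspaces.* The family $Z(H)$ is semialgebraic. Hence there are finitely many disjoint, connected, open semialgebraic sets with dense union in $O$, on each of which the span of the real elements of $Z(H)$ has a basis of Nash sections. Call these sets *cells*. We shall subdivide them finitely many times, discarding sets of lower dimension.

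After subdivision, the annihilator of this span has a basis of Nash vector fields on each cell. These fields are neutral, by Lemmas 1 and 2. Add their brackets, subdivide so that the rank is constant, and repeat. After at most $n$ rounds we have an involutive distribution spanned by neutral Nash fields.

Let $N(H)$ be its annihilator, with a Nash basis $\theta_1,\dots,\theta_q$ on each cell. It has three properties.

(a) $N(H)$ contains every gradient at $H$. In particular $q\ge1$.

(b) Each $\theta_i$ is a combination of Nash sections with Nash coefficients.

(c) $d\theta_i\wedge\theta_1\wedge\dots\wedge\theta_q=0$ for each $i$.

*Step 2: Bringing the cells to one place.* For every cell, list the coordinates of the sections and of the $\theta_i$, the coefficients in (b), and the reciprocal of a nonzero maximal minor of $(\theta_1,\dots,\theta_q)$. This is a finite list of algebraic functions. Let $R$ be a nonzero real polynomial that vanishes on the part of $O$ outside the cells, and is divisible by the leading coefficients and discriminants of their minimal polynomials.

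The listed functions continue holomorphically along every path in the complexified affine space that avoids $\{R=0\}$. The complement of $\{R=0\}$ is connected. Continuation preserves (1), the linear relations in (b), the identities (c), and the independence of the $\theta_i$.

Fix a small complex ball, centered at a point of $O$, on which $R\neq0$. Continue $N$ from every cell to this ball along all such paths. We obtain finitely many fields of subspaces on the ball, which we call *branches*. The set of branches is closed under complex conjugation, because paths can be conjugated.

*Step 3: The span along a line.* Let $H$ be a real point of the ball and $B\in E$. Let $S_m(H,B)$ be the complex span of the derivatives of orders $0,\dots,m-1$, at $t=0$, of the maps

$$t\mapsto\theta(H+tB),$$

where $\theta$ ranges over the basis fields of all branches. By Leibniz's rule, this space does not depend on the choice of bases. By (b) and Lemma 3, the values of all these maps for small real $t$ span at most $k$ dimensions. Hence $1\le\dim S_m\le k$ for all $m\ge1$.

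Each of $\dim S_1,\dots,\dim S_{k+1}$ is maximal on a dense open set of real pairs. Choose a pair $(G,B_0)$ at which all are maximal. Then there is an $m\le k$ such that, at all nearby pairs,

$$0\ne S_1\subsetneq\dots\subsetneq S_m=S_{m+1}.\tag{3}$$

For $B$ near $B_0$ and small real $t$, the space $S_m(G+tB,B)$ has constant dimension and contains the $t$-derivatives of its generators. It is therefore independent of $t$. Thus

$$S_l(G,B)=S_m(G,B)\qquad\text{for all }l\ge m\text{ and all }B\text{ near }B_0.\tag{4}$$

*Step 4: The statistics.* By (c) and the Frobenius theorem, each branch has, near $G$, a basis consisting of differentials $dW$ of holomorphic functions. Write

$$W(G+B)=\sum_{l\ge0}W_l(B),$$

where $W_l$ is a homogeneous polynomial of degree $l$. Then

$$dW(G+tB)=\sum_{l\ge1}t^{l-1}\,dW_l(B).$$

So $S_l(G,B)$ is spanned by the differentials at $B$ of the Taylor terms of degree at most $l$ of all these functions. The conjugate of each $W$ plays the same role for the conjugate branch. We may therefore replace the Taylor terms by their real and imaginary parts.

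Among these real polynomials choose $Q_1,\dots,Q_s$ whose differentials at $B_0$ form a basis of $S_m(G,B_0)$. Choose first a basis of $S_1$, then extend it to $S_2$, and so on. Then $s\le k$, and the strict inclusions in (3) give $\deg Q_i\le i$.

By (4), every Taylor term satisfies $dW_l\wedge dQ_1\wedge\dots\wedge dQ_s=0$ near $B_0$. This is a polynomial identity, so it holds everywhere. Regard each $Q_i$ as a statistic by evaluating it at $H-G$. Summing over $l$ shows that

$$\theta\wedge dQ_1\wedge\dots\wedge dQ_s=0\tag{5}$$

near $G$, for every basis field $\theta$ of every branch. Continuing back along the paths of Step 2 gives (5) on every cell. By (a), every gradient at a regular lottery in a cell is a linear combination of $dQ_1,\dots,dQ_s$.

*Step 5: Indifference.* Around any regular lottery take analytic coordinates $(Q,z)$ that range over a box. Inside the cells, every constant field in the $z$-directions is annihilated by all gradients, and so is neutral.

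If $R(Q,z)\neq0$, the segment from $(Q,z)$ to $(Q,z')$ meets $\{R=0\}$ in finitely many points. Since $V$ is continuous, $V(Q,z)=V(Q,z')$. Such starting points are dense, so the equality holds throughout the box. ■

**Remark 1** *The proof uses nothing about the rule except that it is harmless and that $f$ is a nonzero polynomial of degree at most $k$. The result therefore also holds if the comparison is made for a weighted average of behavior over the first $k+1$ periods. It holds as well if the $k$ independent draws come from watching other people.*

## 4 Sufficient Conditions

We now construct learning rules. The first construction shows that the preference may combine its statistics in any manner consistent with our standing assumptions. An example conveys the idea.

**Example 1** *Let $U_1$ and $U_2$ be independent expected utilities, and let $V$ be any function of $(U_1,U_2)$ that is strictly increasing in $U_1$. With three actions, put $c=(U_1(D_1),U_1(D_2))$ and $c'=(U_2(D_1),U_2(D_2))$, and let*

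$$(f(1),f(2))=\varepsilon\bigl(|c'|^2c-(c\cdot c')c'\bigr).$$

*Then $U_2(M)=0$ and $U_1(M)=\varepsilon(|c|^2|c'|^2-(c\cdot c')^2)\ge0$, with strict inequality in almost every environment. So the preference is learnable in three periods. The rule holds one statistic fixed and raises the other, and never needs to know how the individual trades them off.*

**Proposition 2** *Suppose a preference depends only on independent statistics $Q_1,\dots,Q_s$ whose degrees sum to $d$. For any set of at least $s+1$ actions and any $\sigma$, there is a rule that is harmless at horizon $4d$ and gives $H+M\succ H$ in almost every environment.*

**Proof.** We make the statistics move as they would under a first order improvement. Write $Q=(Q_1,\dots,Q_s)$.

The vectors $\delta_{x_n}-\delta_x$ span $E$. We can therefore choose payoffs $y_1,\dots,y_s$ such that, with $\xi_l=\delta_{x_n}-\delta_{y_l}$, the matrix $\Lambda(H)$ with columns $dQ_H(\xi_l)$ has a determinant $J_0(H)$ that is not identically zero. Put $\xi=\sum_l\xi_l$ and $\pi(H)=\prod_lH(y_l)$.

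Let $J(H,D)$ be the determinant with columns $dQ_H(D_1),\dots,dQ_H(D_s)$. Let $J_l$ be the same determinant with $D_l$ replaced by $\xi$. Set

$$f(l)=\varepsilon\,\pi J_0^2\,J\,J_l\quad(1\le l\le s),\qquad f(0)=-\sum_{l=1}^sf(l),$$

and $f(a)=0$ for any other action. The degree of $f$ is at most $s+2(d-s)+d+(d-1)<4d$. So $f$ is the expected movement of a rule when $\varepsilon$ is small.

Consider an environment with $H\in O$ and $JJ_0\ne0$. Almost every environment is of this kind. Put

$$\mu=\varepsilon\pi J_0^2|J|,\qquad\lambda=\mu|J|>0 .$$

Below, $C$ denotes constants that depend on neither the environment nor $\varepsilon$. We have $|M|+\lambda\le C\mu$, and Cramer's rule gives $dQ_H(M-\lambda\xi)=0$.

Define a path by

$$G(\tau)=H+(1-\tau)M+\sum_lz_l(\tau)\xi_l,\qquad z(0)=0,\qquad z'=\Lambda(G)^{-1}dQ_G(M).$$

By construction $Q$ is constant along it. As long as $|z_l|\le2\lambda$ for all $l$, we have $|G-H|\le C\mu\le C\varepsilon|J_0(H)|$. For small $\varepsilon$ this gives $|J_0(G)|\ge|J_0(H)|/2$, and hence

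$$|z'-\lambda\mathbf 1|=\bigl|\Lambda(G)^{-1}(dQ_G-dQ_H)(M-\lambda\xi)\bigr|\le\frac{C\mu^2}{|J_0(H)|}\le C\varepsilon\lambda .$$

So for small $\varepsilon$ the path exists on $[0,1]$, with $\lambda/2\le z_l'\le3\lambda/2$.

The path stays in $O$. Indeed, $H+(1-\tau)M$ is a mixture of the $F_a$ with weights at least $\sigma_a/2$, so it is at least $H/2$ in each coordinate, while $0\le z_l\le C\varepsilon H(y_l)$. The path consists of regular lotteries because $J_0(G)\ne0$. Therefore

$$H+M=G(0)\sim G(1)=H+\sum_lz_l(1)\xi_l\succ H,$$

where the last step is first order dominance. By continuity, $H+M\succsim H$ in the remaining environments. ■

Taking the probabilities themselves as statistics shows that every preference is learnable in $4n$ periods with $n+1$ actions. Propositions 1 and 2 identify when the horizon can be kept short however many payoffs there are.

The second construction needs only two actions, but asks more of the preference. Following Machina (1982), call a covector field $\omega$ on $O$ a *local utility* if, near each lottery in $O$, the preference is represented by a $C^1$ function whose differential is a positive multiple of $\omega$.

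**Proposition 3** *Suppose a preference has a local utility $\omega$ that is a polynomial in the lottery of degree at most $k-1$. For any $A$ and $\sigma$, there is a rule that is harmless at horizon $k$ and gives $H+M\succ H$ in almost every environment. In particular, this holds if $V$ is a polynomial of degree at most $k$.*

**Proof.** Let $c_a=\omega_H(F_a-H)$ and $f(a)=\varepsilon\sigma_ac_a$. These polynomials have degree at most $k$ and sum to zero. We have $M=\varepsilon\sum_a\sigma_ac_a(F_a-H)$. Since $\omega$ is Lipschitz, for $\tau\in[0,1]$,

$$\omega_{H+\tau M}(M)\ge\omega_H(M)-C|M|^2\ge(\varepsilon-C'\varepsilon^2)\sum_a\sigma_ac_a^2 .$$

Take $\varepsilon$ small. If $H\in O$ and some $c_a\ne0$, then $V$ increases strictly along the segment from $H$ to $H+M$. This covers almost every environment, because $\omega$ is not identically zero. Continuity gives $H+M\succsim H$ in the others. ■

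The expected movement here is that of the Cross (1973) rule, with the local utility in place of the payoff. We can also write it as

$$M=\varepsilon\sum_{a<b}\sigma_a\sigma_b(c_a-c_b)(F_a-F_b).$$

If the preference dislikes mean preserving spreads, then $c_a\ge c_b$ whenever $F_b$ is such a spread of $F_a$. The rule is then super risk averse in the sense of Oyarzun and Sarin (2005), with $k$ periods in place of one.

For the two shortest horizons, the condition of Proposition 3 is also necessary, and it can be solved.

**Proposition 4** *A preference is learnable in one period if and only if it has an expected utility representation. It is learnable in two periods if and only if one of the following holds.*

1. *It has a quadratic representation $V(H)=\sum_{x,y}\phi(x,y)H(x)H(y)$.*
2. *It has a local utility $b_1\,dU_1+b_2\,dU_2$, where $U_1,U_2$ are expected utilities and $b_1,b_2$ are affine functions of $(U_1,U_2)$.*

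The proof is in the Appendix. It also shows that, when the second case holds and the first does not, $U_1$ and $U_2$ can be chosen so that the preference is represented by one of

$$|U_1|^\alpha U_2,\qquad U_2+\alpha\log|U_1|,\qquad\frac{U_2}{U_1}-\log|U_1|,\qquad\arctan\frac{U_2}{U_1}+\alpha\log(U_1^2+U_2^2).\tag{6}$$

The representation holds up to sign near any lottery in $O$ with $U_1\ne0$. Weighted utility is the first form with $\alpha=-1$.

## 5 Examples

We consider three well known families. The lower bounds below apply to every active harmless rule, with any number of actions.

The first family consists of weighted averages of exponential certainty equivalents, which are among the monotone additive statistics of Mu, Pomatto, Strack and Tamuz (2024). Let

$$V=-\sum_{i=1}^k\lambda_i\log L_i,\qquad L_i(H)=\sum_xe^{-\alpha_ix}H(x),\tag{7}$$

where the $\lambda_i$ are positive and the $\alpha_i$ are positive and distinct. This family shows that the number of statistics in Proposition 1 cannot be lowered.

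**Proposition 5** *Let $|X|\ge k+1$. The preference (7) is learnable in $k$ periods and no fewer. If the $\lambda_i$ are linearly independent over the rationals, it does not depend only on fewer than $k$ statistics, whatever their degrees.*

**Proof.** The field $L_1\cdots L_k\,dV$ is a local utility of degree $k-1$, so Proposition 3 applies.

The functions $1,e^{-\alpha_1x},\dots,e^{-\alpha_kx}$ are linearly independent on any $k+1$ points. Hence the covectors $dL_i$ are independent. Along a generic line, the functions $1/L_i$ have distinct poles and so are independent too. Thus the values of $dV$ along that line span $k$ dimensions. Lemmas 2 and 3 rule out a shorter horizon.

Suppose the preference depends only on $s<k$ statistics. Their level set through a regular lottery is locally a Nash manifold of codimension $s$. It therefore contains a Nash arc on which $V$ is constant but some $L_i$ is not.

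Along this arc the $L_i$ are algebraic functions of the parameter. They extend to meromorphic functions on a compact Riemann surface, where $\sum_i\lambda_i\,dL_i/L_i=0$. Taking residues gives $\sum_i\lambda_i\operatorname{ord}(L_i)=0$ at every point. By rational independence, no $L_i$ has a zero or a pole. So all are constant, a contradiction. ■

The second family is rank dependent utility (Quiggin (1982)). Let $g_i$ be the probability of a payoff of at least $x_i$. Then

$$V=\sum_{i=1}^nc_i\,w(g_i),\qquad c_i=u(x_i)-u(x_{i-1})>0 .$$

We assume that the weighting function $w$ is an increasing bijection of $[0,1]$ and is continuously differentiable on $(0,1)$.

**Proposition 6** *Let $|X|\ge k+2$. Such a rank dependent preference is learnable in $k$ periods if and only if $w$ is a polynomial of degree at most $k$.*

**Proof.** Sufficiency follows from Proposition 3. For necessity, note that $dV=\sum_ic_iw'(g_i)\,dg_i$ is a section, by Lemma 2.

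For an open interval $I$, let $T(I)$ be the span of the functions $t\mapsto w'(g+th)$ on $[0,1]$, where $g,g+h\in I$. Take any open interval in $(0,1)$ and choose in it disjoint open subintervals $I_1>\dots>I_n$.

Suppose every $T(I_i)$ has dimension above $k$. Since $n\ge k+1$, we can successively pick linearly independent functions $w'(g_i+th_i)$ from the generators of $T(I_1),\dots,T(I_{k+1})$. Hold any remaining $g_i$ fixed in $I_i$. This defines a segment in $O$ along which $dV$ spans at least $k+1$ dimensions, contrary to Lemma 3. So every interval contains an interval $I$ with $\dim T(I)\le k$.

On such an interval $w'$ is a polynomial of degree below $k$. To see this, let $v$ be the convolution of $w'$ with a smooth kernel of small support, defined on a slightly smaller interval. Since $T(I)$ is finite dimensional, it contains the functions $t\mapsto v(g+th)$. It also contains their derivatives with respect to $h$ at $h=0$, which are $v^{(l)}(g)t^l$. If $v^{(k)}$ were not identically zero, $T(I)$ would contain $1,t,\dots,t^k$. So $v$ is a polynomial of degree below $k$. Shrinking the kernel gives the same for $w'$.

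It remains to show that the polynomial does not depend on the interval. Suppose $w'=q$ on $I$ and $w'=\tilde q$ on $\tilde I$, where $I>\tilde I$. For $l=0,\dots,n$, the polynomial field

$$\omega^l=\sum_{i\le l}c_iq(g_i)\,dg_i+\sum_{i>l}c_i\tilde q(g_i)\,dg_i$$

equals $dV$ on a nonempty open set. It satisfies the polynomial identity (1) there, and so is a section on all of $O$. If $q\ne\tilde q$, the differences $\omega^l-\omega^{l-1}$ span $n>k$ dimensions at a generic lottery, contrary to Lemma 3. Hence $w'$ equals a single polynomial on a dense set, and by continuity on all of $(0,1)$. ■

By Markov's inequality for polynomials, a polynomial of degree $k$ that maps $[0,1]$ into itself has slope at most $k^2$ there. Under the conditions of Proposition 6, a learnable preference thus has $w(g)\le k^2g$. The horizon limits the extent to which rare events can be overweighted.

The third family is the disappointment aversion of Gul (1991). Here $u$ is strictly increasing, $\beta>-1$, and $V(H)$ solves

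$$\sum_xH(x)\bigl(1+\beta\,\mathbf 1\{u(x)\le V\}\bigr)\bigl(u(x)-V\bigr)=0 .$$

**Proposition 7** *If $\beta\ne0$, this preference is not learnable in fewer than $|X|-2$ periods.*

**Proof.** For $l=0,\dots,n-2$, put

$$\gamma^l(x)=1+\beta\,\mathbf 1\{x\le x_l\},\qquad V^l(H)=\frac{\sum_x\gamma^l(x)u(x)H(x)}{\sum_x\gamma^l(x)H(x)} .$$

We have $V=V^l$ on the nonempty open set where $u(x_l)<V<u(x_{l+1})$. The field $dV^l$ is rational and satisfies (1) on that set, so it is a section on all of $O$. It is a positive multiple of the Bernoulli utility $\gamma^l(u-V^l)$.

Up to an affine function of $u$, this utility equals $\beta\,\mathbf 1\{x\le x_l\}(u-V^l)$. At a generic lottery, $V^l\ne u(x_l)$ for every $l$. These $n-1$ functions are then triangular with nonzero diagonal. They all vanish at $x_{n-1}$ and $x_n$, so no nontrivial combination of them is affine in $u$. Hence the $dV^l$ are independent, and Lemma 3 gives $k\ge n-1$. ■

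**Remark 2** *Suppose payoffs may lie anywhere in an interval, and consider environments with finite support. A rule that is active in one of them is active on every larger finite set of payoffs. Propositions 6 and 7 then apply with $|X|$ as large as we like. Hence, under disappointment aversion with $\beta\neq0$, or a rank dependent preference as above whose weighting function is not a polynomial, any rule that changes expected behavior at some finite date makes the individual strictly worse off at that date in some environment. This includes weighting functions with infinite slope at zero, such as the usual specifications of Tversky and Kahneman (1992) and Prelec (1998).*

## 6 Conclusion

We have asked which risk preferences are compatible with a guarantee that learning does no harm. On any finite set of payoffs, a guarantee after $k$ observations confines the preference, locally and generically, to $k$ statistics. Given enough actions, dependence on a few statistics of low degree is also sufficient. Expected utility is the first level of the resulting hierarchy, and each further period adds new preferences when there are enough payoffs.

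The guarantee we study is exact, as it is in the literature on expedient learning. Our negative results do not prevent an individual from approaching her best choice in the long run, or from making her possible loss small. They say that the loss cannot be zero in every environment at a fixed date. It would be useful to know the smallest loss that must be accepted for a given gain.

Two other questions remain open. Our general bounds determine the learning time only up to a quadratic gap, although Section 5 finds it exactly for two families. And when payoffs range over an interval, we obtain statistics for each sufficiently large finite set of payoffs, but we have not shown that one list of statistics serves for all such sets.

## APPENDIX

Here we prove Proposition 4. Sufficiency follows from Proposition 3. For necessity, let $k\le2$, and take a harmless rule that gives a strict improvement in some environment. We use the notation of Section 3, and write $B^*=\delta_{x_n}-\delta_{x_0}$.

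*The degree $j$ is one.* By Lemma 2, $j\ge1$. Suppose $j=2$. Then $(f(1),\dots,f(r))=p$, this does not depend on $H$, and $M(-D)=-M(D)$. By (2), every gradient annihilates $M(D)$. The constant field $M(D)$ is then neutral, so $H+M\sim H$ whenever all $F_a$ have full support. By continuity this holds in every environment, a contradiction.

*An affine covector field.* Since $j=1$, we can write $p_i(H,D)=\sum_l\omega^{il}_H(D_l)$. Each $\omega^{il}$ is affine in $H$, and is constant if $k=1$. Let $\omega$ be one that is not identically zero. If $\eta$ is a nonzero gradient at $H$, Lemma 2 gives $\ker\eta\subset\ker\omega_H$. So $\omega_H$ is a multiple of $\eta$.

Every gradient is a nondecreasing function on $X$. Indeed, if $\xi=\delta_y-\delta_x$ with $y>x$, then $V(H-t\xi)\le V(H)$ for small $t>0$, and so $\varphi(H-t\xi)\le\varphi(H)$ for any test function $\varphi$. Nonzero gradients are dense. Hence $\omega_H$ is a monotone function on $X$ for every $H\in O$. It follows that $\omega_H=0$ wherever the affine function $\ell(H)=\omega_H(B^*)$ vanishes in $O$. In particular $\ell$ is not identically zero.

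Suppose $\ell$ has a zero in $O$. Then $\omega$ vanishes on the hyperplane $\{\ell=0\}$, so $\omega=\ell\,dU$ for an expected utility $U$ with $U(B^*)=1$. By Lemma 1, $V$ is constant in the directions of $\ker dU$ off this hyperplane. By continuity it is constant on every level set of $U$ in $O$. Both $U$ and $V$ increase strictly in the direction $B^*$. So $U$ represents the preference on $O$, and by continuity on $\Delta(X)$.

Otherwise we may change the sign of $\omega$ so that $\ell>0$ on $O$. All gradients are multiples of $\omega$, so every smooth field in $\ker\omega$ is neutral. If $\omega\wedge d\omega$ were nonzero somewhere, these fields and their brackets would span $E$ on an open set. All gradients would vanish there, contrary to Lemma 1. Thus

$$\omega\wedge d\omega=0 .$$

By the Frobenius theorem there is, near each lottery in $O$, a smooth $W$ whose differential is a positive multiple of $\omega$. Locally $V$ is a function of $W$, and both increase strictly in the direction $B^*$. So $\omega$ is a local utility. Since $\omega$ is affine, the two-form $d\omega$ is constant.

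*The case $d\omega=0$.* Here $\omega=dQ$ for a polynomial $Q$ of degree at most $k$. This case always obtains when $k=1$. We show that $Q$ represents the preference globally.

For $H\in O$ and $t\in\mathbb R$, let $H^t(x)$ be proportional to $e^{tx}H(x)$. This path runs from $\delta_{x_0}$ to $\delta_{x_n}$ and is strictly increasing in first order dominance. Both $V$ and $Q$ increase strictly along it.

For each $c$ strictly between $Q(\delta_{x_0})$ and $Q(\delta_{x_n})$, the path meets $\{Q=c\}$ exactly once, at a point that depends continuously on $H$. So $\{Q=c\}\cap O$ is a continuous image of $O$, and is connected. The function $V$ is locally constant on this set, and hence constant. Therefore $V$ is a strictly increasing function of $Q$ on $O$, and by continuity on $\Delta(X)$. This gives expected utility when $k=1$, and case 1 when $k=2$.

*The case $d\omega\ne0$.* Since $\omega_H\wedge d\omega=0$ and $\omega_H\neq0$, the constant form $d\omega$ is decomposable. Write $d\omega=dU_1\wedge dU_2$, where $U_1$ and $U_2$ are expected utilities. The same equation shows that

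$$\omega=b_1\,dU_1+b_2\,dU_2$$

for some affine functions $b_1,b_2$ of the lottery. Taking the wedge product of $d\omega=db_1\wedge dU_1+db_2\wedge dU_2$ with $dU_2$, and then with $dU_1$, gives $db_i\wedge dU_1\wedge dU_2=0$. So $b_1$ and $b_2$ are affine functions of $z=(U_1,U_2)$. This is case 2, and Proposition 4 is proved. ■

To obtain (6), write $\omega=\det(\Gamma z+v,\,dz)$ for a $2\times2$ matrix $\Gamma$ and a vector $v$. The condition $d\omega\ne0$ says that $\Gamma$ has nonzero trace. An affine change of $z$ puts $\Gamma$ in real Jordan form and removes the part of $v$ in its range. Up to a constant factor, $\omega$ is then one of the following.

| Matrix $\Gamma$ | Local utility $\omega$ |
|---|---|
| Invertible and diagonalizable over $\mathbb R$ | $z_1\,dz_2+\alpha z_2\,dz_1$ |
| Singular | $z_1\,dz_2+\alpha\,dz_1$ |
| A Jordan block | $z_1\,dz_2-(z_1+z_2)\,dz_1$ |
| Nonreal eigenvalues | $z_1\,dz_2-z_2\,dz_1+2\alpha(z_1\,dz_1+z_2\,dz_2)$ |

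Where $z_1\ne0$, these are nonzero multiples of the differentials of the four functions in (6).
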